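# ByMI with Many Machines: Sharp Growth Conditions for False Discovery Rate Control

Claude

*Autonomous unpublished manuscript*

## Abstract

The ByMI procedure of Qian et al. (2024) identifies Byzantine machines by comparing the two tails of a sample-splitting score. With $m$ workers, $n$ samples per worker and $q>2$ moments, its false discovery rate (FDR) bound requires at least $m=o(n^{1/4})$ and a mean estimation error of order $o(m^{-2}n^{-1/2})$. We prove that the unchanged procedure controls the FDR asymptotically, in every dimension, for $m$ up to $n^{q-2}$ apart from logarithmic factors, once the estimation error is $o((n\log m)^{-1/2})$. This holds for any fixed weight matrix. If the matrix is learned arbitrarily from the first half of the data, the limit is $n^{q/2-1}$. Both exponents are optimal. In high effective dimension we also allow an estimation error of order $n^{-1/2}$, which covers a constant proportion of Byzantine machines. The FDR bounds are non-asymptotic and need no density or signal assumption.

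## 1. Introduction

In distributed learning, worker machines keep their own samples and report gradient summaries to a master. Some workers may be *Byzantine*, meaning that their data or messages are corrupted. Qian et al. (2024) treated their identification as a multiple testing problem and proposed ByMI, which needs two vectors from each worker and no p-values. Such a method is most useful when workers are numerous and local samples are modest. We therefore ask how many machines ByMI can handle, and how accurately the master must estimate the normal mean.

### 1.1. Motivation & Related Works

**Byzantine machine identification.** Suppose the gradients have $q>2$ moments. Put $\kappa=\min(1,q-2)$ and let $\delta_\mu$ be the error of the robust mean estimator. Theorem 3.4 of Qian et al. (2024) bounds the FDR by $\alpha+O\big(y(n^{-\kappa/2}+\sqrt n\delta_\mu)^{1/2}\big)$, up to an exceptional probability $O(m/y)$, where $y$ is an adjustable power of $n$. For every $y$, these two error terms add up to at least the order of

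$$\sqrt m\,\big\{n^{-\kappa/8}+(\sqrt n\delta_\mu)^{1/4}\big\}.\tag{1}$$

This vanishes only if $m\ll n^{\kappa/4}$ and $\sqrt n\delta_\mu\ll m^{-2}$. The second condition fails even for the average of all $mn$ samples without contamination. Their Theorem 3.6 on the false discovery proportion (FDP) needs $m\ll n^{\kappa/2}$, $\sqrt n\delta_\mu\to0$ and a diverging number of strong signals. Zhang et al. (2026) carry the same scores to decentralized networks, again relying on normal approximation given the first half of the data.

**Multiple testing by symmetry.** The threshold in ByMI is due to Barber & Candès (2015). Finite-sample guarantees are available under symmetric errors (Tian et al., 2025), bounds on conditional sign odds (Barber et al., 2020; Zhang, 2026), or tail dominance for each null statistic (Li & Zhang, 2025). Analyses that use symmetry only on average are typically asymptotic and need a growing number of discoveries (Dai et al., 2023; Fan et al., 2025). Validity on average can inflate the FDR by a constant factor, as Barber & Samworth (2025) show for the Benjamini–Hochberg procedure.

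Liu & Shao (2014) found a phase transition in the number of hypotheses for large-scale t-tests. Zou et al. (2020) studied products of two scalar t-statistics with a known null mean and many signals, and observed that skewness enters the product only quadratically. Our main theorem is a heavy-tailed, multivariate counterpart of that observation. Their Studentized statistics permit $\log m=o(n^{1/3})$, a range that we show is impossible for the ByMI scores.

### 1.2. Our Contributions

- For a fixed weight matrix, ByMI controls the FDR for $m$ up to $n^{q-2}$, apart from logarithms (Theorem 3.5). With four moments, for example, the range grows from $n^{1/4}$ to $n^2$. For an arbitrary learned matrix the range is $n^{q/2-1}$ (Theorem 3.4).
- The accuracy requirement becomes $n\delta_\mu^2\log m\to0$. For $m$ polynomially below $n^{q/2-1}$ and effective dimension much larger than $\log^3m$, bounded $n\delta_\mu^2$ suffices (Theorem 3.6).
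- Both exponents, and the order of the accuracy requirement in fixed dimension, are optimal. Beyond them the FDR can tend to one (Proposition 4.1).
- The main tool is a finite-sample inequality that lets the asymmetries of different machines cancel (Lemma 3.1(b)). An individual asymmetry $\omega$ then costs $\omega\sqrt m$ instead of $\omega m$.

## 2. Byzantine Machines Identification Procedure

### 2.1. Problem Formulation

The $m\ge2$ workers consist of a fixed normal set $\mathcal G$, of size $m_0$, and a Byzantine set $\mathcal B$. Each holds an even number $n\ge4$ of samples. The per-sample gradients $z\in\mathbb R^d$ on the normal machines are i.i.d. with mean $\mu^*$ and invertible covariance $\Sigma$. For a selected set $\widehat{\mathcal B}$,

$$\mathrm{FDP}=\frac{|\widehat{\mathcal B}\cap\mathcal G|}{|\widehat{\mathcal B}|\vee1},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}].$$

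### 2.2. The ByMI Procedure

We recall the procedure of Qian et al. (2024) at level $\alpha\in(0,1)$.

**Step 1.** Worker $j$ halves its sample and reports the two average gradients $g_{1j}$ and $g_{2j}$.

**Step 2.** From the first halves and its own data, the master computes a robust mean $\widehat g$ and a symmetric weight matrix $\Omega$.

**Step 3.** The scores are $W_j=(g_{1j}-\widehat g)^\top\Omega(g_{2j}-\widehat g)$.

**Step 4.** With $R^\pm(t)=\#\{j:\pm W_j>t\}$ and $\min\emptyset=\infty$, the master selects

$$\widehat{\mathcal B}=\{j:W_j>L\},\qquad L=\min\{t\ge0:1+R^-(t)\le\alpha R^+(t)\}.$$

This is the same set as under the usual convention, which uses weak inequalities and searches over the nonzero $|W_j|$.

Let $\mathcal H$ be the $\sigma$-field generated by all first halves, the master's data, $\widehat g$, $\Omega$ and all Byzantine messages. We assume that the second halves of the normal machines are independent of $\mathcal H$. The Byzantine messages are otherwise arbitrary.

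### 2.3. Choice of $\Omega$

We call $\Omega$ *fixed* if it is deterministic and nonzero. The proofs of Qian et al. are written for the identity matrix. By conditioning, Theorem 3.5 also covers any matrix independent of the workers' samples, such as a scale matrix estimated on the master. Scale or projection matrices learned from the workers' first halves are covered by Theorem 3.4.

## 3. Statistical Performance Guarantees

Our first result uses only the conditional independence of the normal scores. For $j\in\mathcal G$, $t\ge0$ and a given $\lambda\in[1,2]$, write

$$F_j^\pm(t)=\mathbb P(\pm W_j>t\mid\mathcal H),\qquad \Delta_j(t)=F_j^+(t)-\lambda F_j^-(t).$$

**Lemma 3.1.** *Let $\omega,\zeta\ge0$, and suppose $\Delta_j(t)\le\omega$ for all $j\in\mathcal G$ and $t\ge0$.*

*(a) Then $\mathbb E[\mathrm{FDP}\mid\mathcal H]\le\alpha(\lambda+m_0\omega)$.*

*(b) Suppose also that $\omega\sqrt{m_0}\le1$, that given $\mathcal H$ each normal score either vanishes almost surely or has $F_j^+(0)\in[1/4,3/4]$, and that*

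$$\sum_{j\in\mathcal G}\max\{\Delta_j(t),-\omega\}\le\zeta\quad\text{for all }t\ge0.\tag{2}$$

*Then $\mathbb E[\mathrm{FDP}\mid\mathcal H]\le\alpha(\lambda+\zeta+13\,\omega\sqrt{m_0})$.*

Part (a) is a tail-probability form of the leave-one-out argument of Barber et al. (2020); see also Li & Zhang (2025). Part (b) is the new ingredient.

**Assumption 3.2** (Moments)**.** For some $q>2$ and $\gamma\ge1$, the normal gradients satisfy $(\mathbb E|v^\top(z-\mu^*)|^q)^{1/q}\le\gamma(v^\top\Sigma v)^{1/2}$ for all $v\in\mathbb R^d$.

**Assumption 3.3** (Robust estimation)**.** With probability at least $1-\tau$, we have $\sqrt{n/2}\,\|\Sigma^{-1/2}(\widehat g-\mu^*)\|\le\beta$.

These are the two assumptions of Qian et al., with the first imposed only on normal machines and the scale in the second made explicit. When the eigenvalues of $\Sigma$ are bounded below, as their proof implicitly requires, one can take $\beta\asymp\sqrt n\delta_\mu$. For $\beta\in(0,1]$ put

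$$\beta_*=\beta\sqrt{\log(em/\beta)}.$$

Then $\beta_*\to0$ exactly when $\beta^2\log m\to0$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $q$ and $\gamma$.

**Theorem 3.4.** *(FDR control, any weight matrix) Under Assumptions 3.2 and 3.3 with $\beta\in(0,1]$, we have $\mathrm{FDR}\le\alpha+\tau+C\varepsilon_1$, where*

$$\varepsilon_1=\beta_*+\min\Big\{mn^{-\kappa/2},\ \Big(\frac{m}{n^{q/2-1}}\Big)^{\frac1{q+1}}\log^{3/2}n\Big\}.$$

Whenever (1) is below one, $\varepsilon_1$ is at most a constant multiple of it. Our main result doubles the exponent $q/2-1$.

**Theorem 3.5.** *(FDR control, fixed weight matrix) Under the same assumptions, if $\Omega$ is fixed, then $\mathrm{FDR}\le\alpha+\tau+C\varepsilon_2$, where*

$$\varepsilon_2=\beta_*+\Big(\frac{m}{n^{q-2}}\Big)^{\frac1{2q+2}}\log^3n+n^{-\kappa/32}.$$

The constants do not depend on $d$, $\Sigma$, $\Omega$ or the number of Byzantine machines, and $\widehat g$ may depend on the first halves in any way.

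The doubling has a simple explanation. A half-sample contains a dominating observation with probability at most about $n^{1-q/2}$. One such observation does not bias the sign of the score, because the other half is still nearly symmetric. Bias requires both halves to contribute one, which has probability about $n^{2-q}$. However, the threshold depends on the first halves through $\widehat g$ and the Byzantine scores, so we must condition on them. This hides the symmetry of the first half, and Lemma 3.1(b) recovers it by averaging over machines.

A constant proportion of Byzantine machines generally prevents $\beta\to0$. High dimension compensates for this. Let $A=\Sigma^{1/2}\Omega\Sigma^{1/2}$ and $d_*=\|A\|_F^2/\|A\|_{\rm op}^2$.

**Theorem 3.6.** *(FDR control, non-vanishing bias) Suppose Assumptions 3.2 and 3.3 hold with $\beta\ge1$, $\Omega$ is fixed, and $m\le n^{q/2-1-\nu}$ for some $\nu>0$. With constants that may also depend on $\nu$,*

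$$\mathrm{FDR}\le\alpha+\tau+C\Big\{\beta\Big(\frac{\log^3m}{d_*}\Big)^{1/4}+e^{\beta^2}m_0^{-c}\Big\}.$$

For illustration, take $\Omega=I$, a well-conditioned $\Sigma$ and a Byzantine proportion $\varrho$. The rate that Qian et al. quote for dimension-agnostic estimators (Zhu et al., 2022) gives $\beta^2=O\big((d+\log(1/\tau))/m+\varrho\big)$. Theorem 3.5 then applies when $(d/m+\varrho)\log m\to0$. Theorem 3.6 applies to any fixed $\varrho$ tolerated by the estimator, provided $\log^3m\ll d=O(m)$.

The proofs also control the realized proportion.

**Corollary 3.7.** *(FDP control) Let $\varepsilon=\varepsilon_1$ in the setting of Theorem 3.4, or $\varepsilon=\varepsilon_2$ in that of Theorem 3.5. For every $\psi\ge2$,*

$$\mathbb P\Big(|\widehat{\mathcal B}|\ge\psi,\ \mathrm{FDP}>\alpha+C\varepsilon+C\sqrt{\log\psi/\psi}\Big)\le\tau+C(\varepsilon+1/\psi).$$

## 4. Sharpness of the Guarantees

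**Proposition 4.1.** *For every $q>2$ there is a $\gamma$ such that each setting below contains a sequence of instances satisfying Assumptions 3.2 and 3.3, with $\tau=0$ and $\mathcal B=\emptyset$, along which $\mathrm{FDR}\to1$ for every fixed $\alpha$.*

*(a) $d=1$, $\Omega=1$, $\widehat g=\mu^*$ and $m=\lceil n^{q-2}\log^{2q+1}n\rceil$.*

*(b) $\widehat g=\mu^*$, $\Omega$ is a rank-one projection computed from the first halves, and $m=\lceil n^{q/2-1}\log^{q+1}n\rceil$.*

*(c) The gradients are Gaussian, $\Sigma=\Omega=I_d$, $n$ is arbitrary, and $\beta\le1$ is any sequence with $\beta^2(\log m)/d\to\infty$.*

Parts (a) and (b) match Theorems 3.5 and 3.4 up to logarithms. Part (c) shows that $(\log m)^{-1/2}$ is the critical order of $\beta$ in fixed dimension, and that constant $\beta$ requires $d\gtrsim\log m$.

The example in (c) makes at least $\sqrt m$ false discoveries with probability tending to one. Its FDP therefore still tends to one after we add $\lfloor\log m\rfloor$ Byzantine machines with very large shifts. So the term $\sqrt n\delta_\mu$ in Theorem 3.6 of Qian et al. also needs a logarithmic factor.

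## 5. Concluding Remarks

Under $q$ moments, the critical number of machines for ByMI is $n^{q-2}$ with a fixed weight matrix and $n^{q/2-1}$ with an arbitrary learned one. Three questions remain open. We have not determined the logarithmic factors at these thresholds, nor the power of $\log m$, between one and three, needed in Theorem 3.6. Particular learned matrices, such as diagonal scale estimates, may behave like fixed ones. Finally, our model excludes attackers who observe the second halves of the normal machines.

## A. Proofs of the Finite-Sample Guarantees

### A.1. Notations and Preliminaries

Let $k=n/2$, let $Z$ be standard normal, and put $\bar\Phi(s)=\mathbb P(Z>s)$. On normal machine $j$, denote the vectors $\Sigma^{-1/2}(z-\mu^*)/\sqrt k$ of the two halves by $x_1,\dots,x_k$ and $y_1,\dots,y_k$, and their sums by $U_j$ and $V_j$. Let $b=\sqrt k\,\Sigma^{-1/2}(\mu^*-\widehat g)$. Multiplying all scores by a positive number does not change $\widehat{\mathcal B}$, so we take

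$$W_j=(U_j+b)^\top A(V_j+b),\qquad \sigma_j=\|A(U_j+b)\|.$$

We work on the $\mathcal H$-measurable event $\|b\|\le\beta$, at a cost of $\tau$. If $\sigma_j=0$, then $W_j=0$. Otherwise

$$W_j=\sigma_j(v_j^\top V_j+a_j),\qquad v_j=A(U_j+b)/\sigma_j,\qquad a_j=v_j^\top b,\qquad |a_j|\le\beta.$$

Since $\mathrm{FDP}\le1$, we may assume that the remainder in each theorem is below any prescribed constant. In particular, $n$ is large.

For a truncation level $\theta\in(0,1]$, put

$$p=\gamma^qk^{1-q/2}\theta^{-q}.$$

Then $n^{1-q}\le p^2$. Our choices of $\theta$ always give $p\le1/2$, and hence $\theta\ge k^{1/q-1/2}$.

When $\Omega$ is fixed, we normalize $\|A\|_F=1$. Minkowski's inequality in $L^{q/2}$, applied over the rows of $A$, gives

$$k\,\mathbb E\|Ay_1\|^q\le\gamma^qk^{1-q/2}=p\theta^q.\tag{3}$$

Call a sample $y$ *large* if $\|Ay\|>\theta$. By (3), a given half contains a large sample with probability at most $p$. Separating large summands from a Gaussian bulk is a classical device (Nagaev, 1979).

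### A.2. Useful Lemmas

**Lemma A.1** (Known inequalities)**.** *Let $X_i$ be independent and centered, and let $S=\sum_iX_i$. The constants here are universal.*

*(i) (Berry–Esseen; Petrov, 1995.) If the $X_i$ are real and $\mathrm{Var}\,S=1$, then $\sup_t|\mathbb P(S>t)-\bar\Phi(t)|\le C\sum_i\mathbb E|X_i|^{2+\kappa}$.*

*(ii) (Zaitsev, 1987.) If the $X_i$ are real, $|X_i|\le M$ and $\mathrm{Var}\,S=\sigma^2$, then for all $t\in\mathbb R$ and $w>0$,*

$$\mathbb P(\sigma Z>t+w)-Ce^{-cw/M}\le\mathbb P(S>t)\le\mathbb P(\sigma Z>t-w)+Ce^{-cw/M}.$$

*(iii) (Talagrand's inequality; Klein & Rio, 2005.) If $X_i\in\mathbb R^d$, $\|X_i\|\le M$ and $v=\sup_{\|u\|=1}\mathrm{Var}(u^\top S)+2M\,\mathbb E\|S\|$, then for every $s>0$, $\big|\|S\|-\mathbb E\|S\|\big|\le C(\sqrt{vs}+Ms)$ with probability at least $1-2e^{-s}$.*

**Lemma A.2.** *For $\ell\ge1$, $0\le a\le\ell^{-1/2}$, $0\le\eta\le1/(2\ell)$ and $s\ge0$,*

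$$\bar\Phi((1-\eta)s-a)\le\{1+C(a\sqrt\ell+\eta\ell)\}\,\bar\Phi((1+\eta)s+a)+e^{-\ell}.$$

*Proof.* If $(1-\eta)s-a\ge\sqrt{2\ell}$, the left side is at most $e^{-\ell}$. Otherwise $s\le5\sqrt\ell$. The normal hazard rate at $u$ is at most $1+|u|$, so the logarithm of the ratio of the two tails is at most $C(\eta s+a)\sqrt\ell\le C(a\sqrt\ell+\eta\ell)$. This quantity is bounded, and exponentiating gives the claim. □

**Lemma A.3.** *Let $(X_i,\Gamma_i)$, $i\le k$, be i.i.d. pairs of a real variable and an event. Suppose $\mathbb EX_i=0$, $k\mathbb EX_i^2=\sigma^2$, $\|X_i\|_{L^q}\le\gamma\sigma/\sqrt k$, $\mathbb P(\Gamma_i^c)\le1/k$, and $|X_i|\le M$ on $\Gamma_i$. Put $w=C(M+\sigma k^{1/q-1/2})\log n$. For both signs and all $t\in\mathbb R$,*

$$\mathbb P(\sigma Z>t+w)-n^{-q}\le\mathbb P\Big(\pm\sum_iX_i>t\ \Big|\ \bigcap_i\Gamma_i\Big)\le\mathbb P(\sigma Z>t-w)+n^{-q}.$$

*Proof.* The summands remain i.i.d. after conditioning. Hölder's inequality gives

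$$k\,\mathbb E[|X_1|\mathbf 1_{\Gamma_1^c}]\le\gamma\sigma k^{1/q-1/2},\qquad k\,\mathbb E[X_1^2\mathbf 1_{\Gamma_1^c}]\le\gamma^2\sigma^2k^{2/q-1}.$$

Hence the conditional sum has mean $O(\sigma k^{1/q-1/2})$ and standard deviation $\sigma\{1+O(k^{2/q-1})\}$. Apply Lemma A.1(ii) to the centered summands. Then restore the original mean and variance, using $\mathbb P(|Z|>C\sqrt{\log n})\le n^{-q}/2$. □

**Lemma A.4.** *Let $f_j$ be finitely many independent random nonincreasing functions on an interval, with values in $[0,M]$. Put $S=\sum_jf_j$ and $F=\mathbb ES$. For $0<\xi\le1$ and $K\ge1/\xi$, with probability at least $1-C\xi^{-1}e^{-c\xi K}$,*

$$|S(t)-F(t)|\le\xi F(t)+MK\quad\text{for all }t.$$

*Proof.* Take $M=1$. For $i\ge0$, consider the interval $I_i=\{t:iK/4\le F(t)<(i+1)K/4\}$, if nonempty. By monotonicity, $\sup_{I_i}S$ and $\inf_{I_i}S$ are sums of independent $[0,1]$-valued variables, with means in $[iK/4,(i+1)K/4]$. By Bernstein's inequality, each deviates from its mean by more than $(\xi i+1)K/4$ with probability at most

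$$2\exp\{-cK(\xi i+1)^2/(i+1)\}\le2\exp\{-c\xi K(1+\xi i)\}.$$

Sum over $i$. If none of these deviations occurs, the stated inequality holds. □

### A.3. Proof of Lemma 3.1

Condition on $\mathcal H$. The normal scores are then independent and the other scores are constants. Discard normal scores that vanish almost surely. All sums below run over the remaining normal machines.

Let $N^\pm(t)$ count the normal scores with $\pm W_j>t$, and let $N^-_{-j}$ omit machine $j$. Set $\Delta_j(\infty)=0$. The definition of $L$ gives

$$\mathrm{FDP}\le\alpha Q,\qquad Q=\frac{N^+(L)}{1+N^-(L)}.$$

**Part (a).** Let $L_j$ be the threshold obtained on replacing $W_j$ by $+\infty$, and let $\phi_j=1/(1+N^-_{-j}(L_j))$. Both are independent of $W_j$. The replacement changes no count at levels $t<W_j$. Thus $W_j>L$ if and only if $W_j>L_j$, and in that case $L=L_j$. It follows that $Q=\sum_j\mathbf 1(W_j>L_j)\phi_j$.

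Suppose $W_i<-L_i$ and $W_j<-L_j$, with $L_i\le L_j$. The two modified systems have the same counts on $[0,L_i]$, so $L_i=L_j$. If there are $h$ such indices, each therefore has $\phi_j\le1/h$. Hence

$$\sum_j\mathbf 1(W_j<-L_j)\phi_j\le1.\tag{4}$$

By independence and (4),

$$\mathbb EQ=\sum_j\mathbb E[F_j^+(L_j)\phi_j]\le\lambda+\sum_j\mathbb E[\Delta_j(L_j)\phi_j].\tag{5}$$

This proves (a).

**Part (b).** We replace all the $L_j$ in (5) by one common threshold. Add an extra constant score $+\infty$ to the original system, and call the resulting threshold $L_*$. Put $\phi=1/(1+N^-(L_*))$ and $Q_*=N^+(L_*)\phi$. Applying (5) to this augmented system gives $\mathbb EQ_*\le2+m_0\omega$.

Let $L_j(w)$ be the threshold of the augmented system when $W_j$ is set to $w$, and put $\phi_j(w)=1/(1+N^-_{-j}(L_j(w)))$. Both are nonincreasing in $w$. A zero score is never counted, so

$$L_j(0)=L_j,\qquad \phi_j(0)=\phi_j,\qquad L_j(W_j)=L_*.$$

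The systems with $w=0$ and $w=W_j$ have the same counts at levels $t\ge|W_j|$. Together with monotonicity, this shows that $(L_j,\phi_j)=(L_*,\phi)$ whenever $-L_j\le W_j\le L_*$.

Let $D_j=\max(\Delta_j,-\omega)$, so that $|D_j|\le\omega$. In the remaining cases, $|D_j(L_j)\phi_j-D_j(L_*)\phi|\le\omega(\phi_j+\phi)$. Bound $\phi_j+\phi$ by $2\phi+|\phi_j-\phi|$ when $W_j>L_*$, and by $2\phi_j+|\phi_j-\phi|$ when $W_j<-L_j$. Using (2) and (4),

$$\sum_j\Delta_j(L_j)\phi_j\le\zeta+\omega\Big(2Q_*+2+\sum_j|\phi_j-\phi|\Big).\tag{6}$$

For the last sum we adapt the classical square-root bound on the total influence of a monotone function (O'Donnell, 2014). Put $r_j=\phi_j(W_j)-\phi$. With $N=N^-(L_*)$, this equals $1/\{N(N+1)\}$ if $W_j<-L_*$, and zero otherwise. So $r_j\ge0$ and $\sum_jr_j\le1/2$. Define

$$Y_j=\frac{\mathbf 1(W_j\le0)}{1-F_j^+(0)}-\frac{\mathbf 1(W_j>0)}{F_j^+(0)}.$$

These variables are independent and centered, with $1\le|Y_j|\le4$ and $\mathrm{Var}\,Y_j\le16/3$. Since $\phi_j(\cdot)$ is nonincreasing and $\phi_j(0)$ is independent of $Y_j$,

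$$\mathbb E|\phi_j(W_j)-\phi_j(0)|\le\mathbb E\big[Y_j\{\phi_j(W_j)-\phi_j(0)\}\big]=\mathbb E[Y_j(\phi+r_j)].$$

Sum over $j$, and apply the Cauchy–Schwarz inequality with $\mathrm{Var}\,\phi\le1/4$:

$$\sum_j\mathbb E|\phi_j-\phi|\le\mathbb E\Big[\phi\sum_jY_j\Big]+5\,\mathbb E\sum_jr_j\le2\sqrt{m_0}+3.$$

Now (5) and (6) give $\mathbb EQ\le\lambda+\zeta+\omega(9+2m_0\omega+2\sqrt{m_0})\le\lambda+\zeta+13\,\omega\sqrt{m_0}$. □

### A.4. Proof of Theorem 3.4

For $\sigma_j>0$ and all $t\ge0$,

$$F_j^+(t)\le\bar\Phi(t/\sigma_j-|a_j|-w)+\delta,\qquad F_j^-(t)\ge\bar\Phi(t/\sigma_j+|a_j|+w)-\delta,\tag{7}$$

with either of the following choices:

- **(I)** $w=0$ and $\delta=Cn^{-\kappa/2}$, by Lemma A.1(i).
- **(II)** $w=C\theta\log n$ and $\delta=2p$. This follows from Lemma A.3 with $X_i=v_j^\top y_i$ and $\Gamma_i=\{|X_i|\le\theta\}$, because $k\mathbb P(\Gamma_1^c)\le p$.

Apply Lemma A.2 with $a=\beta+w$, $\eta=0$ and $\ell=\log(em/a)$. For $\lambda=1+Ca\sqrt\ell$, it gives $\Delta_j(t)\le3\delta+a/m$. Lemma 3.1(a) yields

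$$\mathbb E[\mathrm{FDP}\mid\mathcal H]\le\alpha+C(a\sqrt\ell+m_0\delta).$$

With (I), the remainder is $C(\beta_*+m_0n^{-\kappa/2})$. With (II), take $\theta=(mn^{1-q/2})^{1/(q+1)}$, which we may assume is small. Then $mp\le C\theta$ and $a\sqrt\ell\le\beta_*+C\theta\log^{3/2}n$. □

### A.5. Proof of Theorem 3.5

If $m_0<n^{\kappa/4}$, choice (I) above proves the claim. Assume $m_0\ge n^{\kappa/4}$, and set

$$\theta=(mn^{2-q})^{1/(2q+2)},\qquad \ell=q\log n,\qquad \lambda=1+C_1\varepsilon_2,$$

where $C_1$ is a sufficiently large constant. Then

$$p\sqrt m\le C\theta,\qquad p\le Cn^{-\kappa/8},\qquad \beta\sqrt\ell\le C\beta_*.$$

We have $\mathbb E\|AU_j\|^2=1$. The Marcinkiewicz–Zygmund and Minkowski inequalities give $\mathbb E\|AU_j\|^q\le C$. Hölder's inequality then yields $\mathbb P(\|AU_j\|\ge1/2)\ge2c_0$ for a constant $c_0>0$. Put $\omega=7p/c_0$, so that $\omega\sqrt{m_0}\le C\theta$. We verify the hypotheses of Lemma 3.1(b).

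**Step 1: individual bounds.** Lemma A.1(i) gives $F_j^+(0)\in[1/4,3/4]$ when $\sigma_j>0$. Choice (II) in (7) and Lemma A.2 give $\Delta_j(t)\le7p\le\omega$ for all $j$ and $t$.

Let $s_0=\frac14\sqrt{\kappa\log n}$. If $\sigma_j>0$ and $t\le s_0\sigma_j$, choice (I) and Lemma A.2 give

$$F_j^-(t)\ge n^{-\kappa/24},\qquad F_j^+(t)\le(1+C\varepsilon_2)F_j^-(t)+Cn^{-\kappa/2}.$$

Take $C_1\ge C+1$. Since $\varepsilon_2\ge n^{-\kappa/32}$ and $\omega\le Cn^{-\kappa/8}$, we obtain

$$\Delta_j(t)\le-\omega\qquad\text{if }\sigma_j>0\text{ and }t\le s_0\sigma_j.\tag{8}$$

**Step 2: levels $t<1$.** By Chebyshev's inequality, with probability at least $1-C/m_0$, at least $c_0m_0$ normal machines have $\|AU_j\|\ge1/2$. These have $\sigma_j\ge1/2-\beta\ge1/4$, so (8) applies to them for every $t<1$. The sum in (2) is then at most $7pm_0-c_0m_0\omega=0$.

**Step 3: a half without large samples is nearly Gaussian.** Let $M=C_2\theta\log n$, with $C_2$ large, and define

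$$\rho(u)=k\,\mathbb P\big(|u^\top Ay_1|>M,\ \|Ay_1\|\le\theta\big),\qquad e(u)=2\rho(u)+n^{-q}.$$

We claim that

$$\mathbb E\,e(U_j)\le Cp^2.\tag{9}$$

Fix $y$ with $\|Ay\|\le\theta$. Apply Lemma A.3 to $X_i=x_i^\top Ay$ and $\Gamma_i=\{|X_i|\le\theta\}$. Here $\sigma\le\theta$ and $k\mathbb P(\Gamma_1^c)\le p\|Ay\|^q$, so

$$\mathbb P(|U_j^\top Ay|>M)\le p\|Ay\|^q+4n^{-q}.$$

Integrate over $y$, multiply by $k$ and use (3). This proves (9).

Let $\mathcal E$ be the event that the second half of machine $j$ has no large sample, and put $\pi=\mathbb P(\mathcal E)\ge1-p$. Fix vectors $u,b'$ with $\|b'\|\le1$, and let $\sigma=\|A(u+b')\|$. On

$$\Gamma_i=\{\|Ay_i\|\le\theta,\ |u^\top Ay_i|\le M\},$$

we have $|(u+b')^\top Ay_i|\le M+\theta$. Also, $k\mathbb P(\Gamma_1^c)\le p+\rho(u)$ and $\mathbb P(\mathcal E\setminus\bigcap_i\Gamma_i)\le\rho(u)$. With $h=C\theta\log^2n$, Lemma A.3 gives, for both signs and every real $t$,

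$$\begin{aligned}\mathbb P\big(\mathcal E,\ \pm(u+b')^\top AV_j>t\big)&\le\pi\,\mathbb P\big(\sigma Z>t-h(1+\sigma)\big)+e(u),\\ \mathbb P\big(\mathcal E,\ \pm(u+b')^\top AV_j>t\big)&\ge\pi\,\mathbb P\big(\sigma Z>t+h(1+\sigma)\big)-e(u).\end{aligned}\tag{10}$$

The lemma applies when $\rho(u)\le1/2$, and (10) is trivial otherwise. As $A$ is symmetric, (9) and (10) also hold with the halves interchanged.

**Step 4: removing the dependence on $b$ for $t\ge1$.** Put $\eta=\beta/s_0$, so that $(\eta+h)\ell\le C\varepsilon_2$. Define

$$\begin{aligned}J_j^+(t)&=\mathbb P\big(\mathcal E^c,\ U_j^\top AV_j>(1-\eta)t-\beta\|AV_j\|\ \big|\ U_j\big),\\ J_j^-(t)&=\mathbb P\big(\mathcal E^c,\ -U_j^\top AV_j>(1+\eta)t+\beta\|AV_j\|\ \big|\ U_j\big).\end{aligned}$$

These functions do not involve $b$. They are i.i.d. across machines, nonincreasing, and take values in $[0,p]$. We claim that

$$\max\{\Delta_j(t),-\omega\}\le J_j^+(t)-\lambda J_j^-(t)+4e(U_j)\qquad(t\ge1).\tag{11}$$

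The right side is at least $-2p\ge-\omega$. By (8), it suffices to bound $\Delta_j(t)$ when $t>s_0\sigma_j$.

First consider $\mathcal E$. If $\sigma_j=0$, it contributes nothing. Otherwise use (10) with $u=U_j$ and $b'=b$. Since $h\le ht$,

$$\begin{aligned}\mathbb P(\mathcal E,\ W_j>t\mid\mathcal H)&\le\pi\bar\Phi\big((1-h)t/\sigma_j-\beta-h\big)+e(U_j),\\ \mathbb P(\mathcal E,\ W_j<-t\mid\mathcal H)&\ge\pi\bar\Phi\big((1+h)t/\sigma_j+\beta+h\big)-e(U_j).\end{aligned}$$

By Lemma A.2, the contribution of $\mathcal E$ to $\Delta_j(t)$ is at most $4e(U_j)$.

For $\mathcal E^c$, note that

$$|W_j-U_j^\top AV_j|\le\beta\|AV_j\|+\beta\sigma_j\le\beta\|AV_j\|+\eta t.$$

Its contribution is therefore at most $J_j^+(t)-\lambda J_j^-(t)$. This proves (11).

**Step 5: cancellation across machines.** To compute $\mathbb EJ_j^\pm(t)$, condition on the second half and apply (10) to the first, with $u=V_j$ and $b'=0$. Both halves contain large samples with probability at most $p^2$. Write $s=t/\|AV_j\|\in(0,\infty]$. By (9),

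$$\begin{aligned}\mathbb EJ_j^+(t)&\le\pi\,\mathbb E\big[\mathbf 1_{\mathcal E^c}\bar\Phi\big((1-\eta-h)s-\beta-h\big)\big]+Cp^2,\\ \mathbb EJ_j^-(t)&\ge\pi\,\mathbb E\big[\mathbf 1_{\mathcal E^c}\bar\Phi\big((1+\eta+h)s+\beta+h\big)\big]-Cp^2.\end{aligned}$$

Lemma A.2 gives $\mathbb EJ_j^+(t)\le(1+C\varepsilon_2)\mathbb EJ_j^-(t)+Cp^2$ for all $t\ge1$.

Apply Lemma A.4 to each family $J_j^\pm$, with upper bound $p$, $\xi=n^{-\kappa/32}$ and $K=n^{\kappa/16}$. Choose $C_1$ so that $\lambda(1-\xi)\ge(1+\xi)(1+C\varepsilon_2)$. With probability at least $1-C\varepsilon_2$,

$$\sup_{t\ge1}\sum_{j\in\mathcal G}\{J_j^+(t)-\lambda J_j^-(t)\}\le Cmp^2+3pK\le C\varepsilon_2.$$

By (9) and Markov's inequality, $\sum_{j\in\mathcal G}e(U_j)\le\theta$ with probability at least $1-C\theta$.

Combine these bounds with (11) and Step 2. Condition (2) holds with $\zeta=C\varepsilon_2$ on an $\mathcal H$-measurable event of probability at least $1-\tau-C\varepsilon_2$. Lemma 3.1(b) completes the proof. □

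### A.6. Proof of Theorem 3.6

We may assume that $m_0$ is large. Put $\ell=3\log m_0$, $t_1=\frac14\sqrt{\log m_0}$ and $\theta=n^{-\nu/(2q)}$. Then $mp\le Cn^{-\nu/2}$. Since $m_0\le n^{q/2}$, every negative power of $n$ is bounded by a negative power of $m_0$. We may also assume $\beta\le t_1/4$, since otherwise the claim is trivial for $c\le1/256$.

**The first halves are nearly orthogonal.** With probability at least $1-mp$, no normal first half contains a large sample. Conditionally on this event, the samples are i.i.d. with $\|Ax_i\|\le\theta$. By (3), under this conditional law,

$$\|\mathbb E AU_j\|\le2p\theta,\qquad \mathbb E\|AU_j\|^2=1+O(p),\qquad \sup_{\|u\|=1}\mathrm{Var}(u^\top AU_j)\le2/d_*.$$

Lemma A.1(iii) shows that $\|AU_j\|$ has small variance, and hence mean close to one. It then gives $\|AU_j\|\in[3/4,3/2]$ with probability at least $1-2e^{-\ell}$.

Given such a $U_j$, Bernstein's inequality shows for $i\ne j$ that, with probability at least $1-2e^{-\ell}$,

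$$|\langle AU_i,AU_j\rangle|\le\chi:=C\big(\sqrt{\ell/d_*}+\theta\ell\big)+m_0^{-c_1},\qquad c_1=1/4096.$$

All these bounds hold simultaneously outside an event of probability $Cm_0^{-c}$. Since $\|Ab\|\le\beta/\sqrt{d_*}\le1/4$, we also have $\sigma_j\in[1/2,2]$. From now on, condition on $\mathcal H$ and assume these bounds.

**Most machines have a small bias.** Let $\mathcal S=\{j\in\mathcal G:|b^\top AU_j|>\beta\sqrt{2\chi}\}$. The Cauchy–Schwarz inequality gives

$$2\chi|\mathcal S|^2\le\Big\|\sum_{j\in\mathcal S}\mathrm{sign}(b^\top AU_j)AU_j\Big\|^2\le3|\mathcal S|+\chi|\mathcal S|^2.$$

Thus $|\mathcal S|\le3m_0^{c_1}$. For $j\notin\mathcal S$,

$$|a_j|\le2\big(\beta\sqrt{2\chi}+\beta^2/\sqrt{d_*}\big)\le C\beta\sqrt\chi.$$

Choice (II) in (7) and Lemma A.2 then give $\Delta_j(t)\le6p+m_0^{-3}$ for $j\notin\mathcal S$, with

$$\lambda=1+C\big(\beta\sqrt\chi+\theta\log n\big)\sqrt\ell\le1+C\beta(\ell^3/d_*)^{1/4}+Cm_0^{-c}.$$

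**The other machines are negligible.** By choice (II), every normal machine satisfies

$$F_j^+(t_1)\le\bar\Phi(t_1/8)+2p\le Cm_0^{-2c_1},\qquad F_j^-(t_1)\ge\bar\Phi(3t_1)-2p\ge m_0^{-1/3}.$$

For a sum $N$ of independent indicators, $\mathbb E(1+N)^{-1}=\int_0^1\mathbb Es^N\,ds\le1/\mathbb EN$. Splitting according to whether $L_j>t_1$, we find

$$\mathbb E[\Delta_j(L_j)\phi_j]\le F_j^+(t_1)+\mathbb E\frac1{1+N^-_{-j}(t_1)}\le Cm_0^{-2c_1}.$$

So $\mathcal S$ contributes at most $Cm_0^{-c_1}$ to the sum in (5), and its complement contributes at most $6mp+m_0^{-2}$. □

### A.7. Proof of Corollary 3.7

Sections A.4 and A.5 show that, outside an $\mathcal H$-measurable event of probability $\tau+C\varepsilon$,

$$\sum_{j\in\mathcal G}F_j^+(t)\le(1+C\varepsilon)\sum_{j\in\mathcal G}F_j^-(t)+1\quad\text{for all }t\ge0.$$

Given $\mathcal H$, apply Lemma A.4 to $N^+$ and $N^-$, with $\xi=\sqrt{\log\psi/\psi}$ and $K=C\sqrt{\psi\log\psi}$. Outside a further event of probability $C/\psi$,

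$$N^+(L)\le\{1+C(\varepsilon+\xi)\}N^-(L)+CK.$$

Since $N^-(L)\le\alpha|\widehat{\mathcal B}|$, dividing by $|\widehat{\mathcal B}|\ge\psi$ proves the claim. □

### A.8. Proof of Proposition 4.1

As $\mathcal B=\emptyset$, it suffices to find, with probability tending to one, a level $t$ with $1+R^-(t)\le\alpha R^+(t)$.

**Part (a).** Let $J=\log n$ and $\pi_n=(\sqrt kJ)^{-q}$. Take

$$z=Z+\sqrt kJ(B-\pi_n),$$

where $B$ is Bernoulli$(\pi_n)$ and independent of $Z$. Then $\mathbb Ez=0$, $\mathrm{Var}\,z\ge1$ and $\|z\|_{L^q}\le\|Z\|_{L^q}+2$. For $h=1,2$,

$$\sqrt k\,g_{hj}=Z_{hj}+JB_{hj}-Jk\pi_n,$$

with independent standard normal $Z_{hj}$ and Binomial$(k,\pi_n)$ variables $B_{hj}$.

We have $Jk\pi_n\to0$, $m(k\pi_n)^2\to\infty$ and $m(k\pi_n)^3\to0$. With probability tending to one, all $|Z_{hj}|\le C\sqrt{\log n}$, all $B_{hj}\le2$, and at least $1/\alpha$ machines have $B_{1j}B_{2j}\ge1$. Those machines have $kg_{1j}g_{2j}>J^2/2$. Every machine has $kg_{1j}g_{2j}\ge-CJ\sqrt{\log n}>-J^2/2$. The level corresponding to $J^2/2$ therefore passes.

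**Part (b).** Append $d-1$ independent standard normal coordinates to the variable in (a). Assumption 3.2 holds with $\gamma$ depending only on $q$, by the triangle inequality. Let $(u,G)$ be the $m\times d$ matrix with rows $\sqrt k\,g_{1j}^\top$, where $u$ is its first column. For $d>m$, set

$$w=G^\top(GG^\top)^{-1}(\mathbf 1-u),\qquad v=(1,w^\top)^\top,\qquad \Omega=vv^\top/\|v\|^2.$$

Then $\sqrt k\,v^\top g_{1j}=1$ for every $j$. For fixed $m$ and $n$, we have $GG^\top/d\to I_m$ as $d\to\infty$, so $\|w\|\to0$. Choose $d=d(n)$ with $\mathbb P(\|w\|\le1)\to1$.

The scores are a common positive multiple of

$$(1+\|w\|^2)^{1/2}Z_j'+JB_{2j}-Jk\pi_n,$$

where the $Z_j'$ are standard normal. Now $mk\pi_n\to\infty$. With probability tending to one, at least $1/\alpha$ of these values exceed $J/2$, and none is below $-J/2$.

**Part (c).** Take a deterministic $b$ with $\|b\|=\beta$. In the scaling of Section A.1, $W_j$ has the law of $(\|X\|^2-\|Y\|^2)/2$, where $X\sim\mathcal N(\sqrt2b,I_d)$ and $Y\sim\mathcal N(0,I_d)$ are independent. Let $T(t)$ be the common value of the two tails of $W_j$ when $b=0$.

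A noncentral chi-square variable dominates the central one, so $\mathbb P(W_j<-t)\le T(t)$. The likelihood ratio of $X$ against $\mathcal N(0,I_d)$ is $\exp(\sqrt2b^\top X-\beta^2)$. Since $\cosh u\ge1+u^2/2$, its average over the direction of $X$ is at least $e^{-1}(1+\beta^2\|X\|^2/d)$. On $\{W_j>t\}$ we have $\|X\|^2>2t$, and hence

$$\mathbb P(W_j>t)\ge e^{-1}(1+2\beta^2t/d)\,T(t).$$

Take $t=(\log m)/4$. Then $T(t)\ge\bar\Phi(\sqrt t)^2/2\ge m^{-1/3}$ for large $m$, and $\beta^2t/d\to\infty$. The count $R^+(t)$ is binomial with mean at least $m^{2/3}/e$, while $\mathbb ER^-(t)=o(\mathbb ER^+(t))$. By the Chebyshev and Markov inequalities, with probability tending to one the level $t$ passes and $R^+(t)\ge\sqrt m$. □
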